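\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\avg}{\frac1K\sum_{k=1}^K}

\title{Federated Compositional AUC Maximization Beyond Stationarity:\\
A Sharp Tractability Threshold for Local Inner Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated compositional AUC maximization evaluates an AUC loss at the model obtained by averaging the devices' gradient steps on their cross-entropy losses. Existing algorithms find a stationary point of this composition. At such a point the averaged model can be far from stationary for the AUC loss, even when that loss is strongly convex. We determine when this gap can be closed efficiently. Let each device take $E$ steps of size $\rho$ on a Lipschitz, $L$-smooth loss. For $E=1$, the standard model, the gap can be closed for every $\rho$ and for arbitrarily heterogeneous data, using $O(\epsilon^{-2})$ rounds, $O(1/(K\epsilon^4)+\epsilon^{-2})$ stochastic gradients on each of $K$ devices, and no Hessians. This gives a global optimum whenever the AUC loss satisfies the Polyak--\L{}ojasiewicz condition. For $E\ge2$, polynomial complexity is possible if and only if $\rho L\le\sin(\pi/2E)$. Above this threshold, every randomized algorithm needs a number of queries exponential in the dimension, already for two devices, constant accuracy and a quadratic outer loss. We also find the exact threshold for convex local losses. In particular, two local steps of size $1/L$ on convex losses are intractable.
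\end{abstract}

\section{Introduction}

Maximizing the area under the ROC curve (AUC) is a standard way to learn from imbalanced data. In compositional training \cite{yuan}, a model first takes a gradient step on the cross-entropy loss, and the AUC loss is evaluated at the result. Zhang et al.~\cite{source} brought this model to federated learning. Each device takes the step on its own data, the resulting models are averaged, and the average is scored. The objective is therefore $\Phi(x)=F(g(x))$, where $F$ is the AUC loss and $g$ is one round of FedAvg \cite{fedavg} with a single local step.

Their algorithm, LocalSCGDAM, drives $\nabla\Phi=\nabla g^\top\nabla F(g)$ to zero. This product can vanish because the scored model $g(x)$ is stationary for the AUC loss. It can also vanish merely because $\nabla g$ is singular. Section~\ref{sec:example} gives an imbalanced problem with a linear classifier in which $F$ is strongly convex, the global minimizer of $\Phi$ has AUC $1$, and a strict local minimizer has AUC $0$. Escaping such points is a global question about a nonconvex function, so one might expect it to be hopeless. This leads us to ask:
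\textbf{When is optimizing the AUC loss through a round of federated training no harder than optimizing it directly?}

We answer this question for rounds with any number $E$ of local steps. The inner-level function is always onto, so one can choose the scored model first and then search for a model that the round maps to it. With one local step, this search is an ordinary smooth minimization in which every stationary point is a solution. With several local steps, each step can rotate a small displacement of the model, and the devices can rotate it in different directions. The search is easy as long as the total rotation cannot exceed a right angle. Once it can, the search contains the black-box Brouwer fixed-point problem.

Our contributions are the following.
\begin{itemize}
\item For the model of \cite{source} and every inner step size, we give a first-order algorithm that makes $\nabla F(g(x))$ small, with linear speedup and $O(\epsilon^{-2})$ rounds. If $F$ satisfies the Polyak--\L{}ojasiewicz (PL) condition, it minimizes $\Phi$ globally, although $\Phi$ may have spurious local minima.
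\item For every $E\ge2$, we find the exact step size at which the complexity changes from polynomial and dimension-free to exponential in the dimension. The lower bound holds for all randomized algorithms, with exact derivatives of all orders and free communication.
\item Above the threshold, we show that the best accuracy attainable at polynomial cost is proportional to the gradient heterogeneity of the devices.
\end{itemize}

\section{Related Work}

\paragraph{Imbalanced Data Classification.}
Ying et al.~\cite{ying} wrote the square AUC loss as a minimax problem. Liu et al.~\cite{liu} and Guo et al.~\cite{guo} proved global convergence for deep models under the PL condition, on one machine and on many. These results do not carry over to the compositional model of Yuan et al.~\cite{yuan}, because composition with a gradient step can destroy the PL condition.

\paragraph{Federated Compositional Optimization.}
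Zhang et al.~\cite{source} obtained $\Ex\|\nabla\Phi\|^2\le\epsilon^2$ with $O(1/(K\epsilon^4))$ samples per device and $O(\epsilon^{-3})$ rounds. Their proof uses identically distributed devices. Later work treats heterogeneous data \cite{feddro}, decentralized networks \cite{gao}, several levels \cite{multi,jiang} and other minimax geometries \cite{deng}. When the composition is nonconvex, these guarantees concern its stationarity, and the methods use Jacobians of $g$, which here are Hessians of the local losses.

The global results closest to ours need a nondegenerate inner-level function. Molybog and Lavaei \cite{molybog} showed that a single-task meta-learning objective inherits a benign landscape when the inner step is small. Fatkhullin et al.~\cite{hidden} proved global convergence for a convex function composed with a map that has a Lipschitz inverse. Our result for $E=1$ needs neither a small step nor injectivity. Charles and Rush \cite{charles} showed that FedAvg with several local steps need not be a gradient map. We quantify the computational cost of this failure.

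\paragraph{Operator Angles and Fixed Points.}
The bound on the angle of a product in Lemma~\ref{lem:angle} is classical \cite{gustafson}. So is the fact that positive definite factors can produce a rotation; see \cite{abdelgalil}, which revisits work of Ballantine. Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis \cite{hpv}, and Rubinstein \cite{rubinstein} gave a Euclidean version with constant accuracy. Bernasconi et al.~\cite{bernasconi} recently used smooth Brouwer instances to prove exponential lower bounds for nonconvex-nonconcave minimax problems. Our minimax problem is strongly concave, and its stationary points are easy to find. Lemma~\ref{lem:field} adapts the path construction to obtain dimension-free derivative bounds, using random directions as in \cite{carmon}. The main new step is to realize such a field as a FedAvg round at every step size above the threshold.

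\section{Preliminaries}

\subsection{Compositional Deep AUC Maximization}

Let $h(w;a)$ be the score of a sample with features $a$, and let $p$ be the fraction of positive samples. For $z=(w,w_1,w_2)$ and $y\in\R$, the AUC loss of \cite{ying} is the expectation of
\[
(1-p)(h-w_1)^2\mathbb I_++p(h-w_2)^2\mathbb I_-+2(1+y)\big(ph\,\mathbb I_--(1-p)h\,\mathbb I_+\big)-p(1-p)y^2 ,
\]
where $\mathbb I_\pm$ indicate the label. We write $f^{(k)}(z,y)$ for this expectation on device $k$, and $\ell^{(k)}$ for the cross-entropy loss of that device. As in \cite{source}, the analysis uses only general properties of these functions.

\subsection{Problem Setup}

Let $S_k(x)=x-\rho\nabla\ell^{(k)}(x)$, and let $S_k^E$ be its $E$-fold iterate. We study
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Phi(x)=F(g(x)),\qquad F(z)=\max_y\avg f^{(k)}(z,y),\qquad g(x)=\avg S_k^E(x).
\end{equation}
This is problem (4) of \cite{source} with $g^{(k)}=S_k^E$. Their AUC model is the case $E=1$.

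\begin{assumption}\label{as:outer}
Each $f^{(k)}$ has an $L_f$-Lipschitz gradient and is $\mu$-strongly concave in $y$. Moreover, $F_*=\inf F>-\infty$.
\end{assumption}

\begin{assumption}\label{as:inner}
Each $\ell^{(k)}$ is $C^2$, with $\|\nabla\ell^{(k)}\|\le G$ and $-\lambda I\preceq\nabla^2\ell^{(k)}\preceq LI$, where $0\le\lambda\le L$ and $L>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
Device $k$ can draw independent unbiased stochastic gradients of $f^{(k)}$ and $\ell^{(k)}$, with variance at most $\sigma^2$.
\end{assumption}

The case $\lambda=L$ is that of general smooth losses, and $\lambda=0$ is that of convex losses. The bound $G$ is not among the assumptions of \cite{source}. It holds for cross-entropy whenever the score is Lipschitz in $w$. On the other hand, we do not need their bound on $\nabla f^{(k)}$ or their Lipschitz condition on $\nabla g^{(k)}$.

Put $D=E\rho G$ and $\Lambda=(1+\rho L)^E$. Then $\|g(x)-x\|\le D$ and $g$ is $\Lambda$-Lipschitz. For any $z$, the map $x\mapsto z+x-g(x)$ sends the closed ball of radius $D$ around $z$ into itself. By Brouwer's theorem, $g$ is onto, and so $\inf\Phi=F_*$. We call a random point $\hat x$ an \emph{$\epsilon$-solution} if
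\begin{equation}\label{eq:solution}
\Ex\|\nabla F(g(\hat x))\|^2\le\epsilon^2 .
\end{equation}
Since $g$ is onto, $\epsilon$-solutions exist for all $\epsilon>0$. They meet the usual criterion $\Ex\|\nabla\Phi(\hat x)\|^2\le\Lambda^2\epsilon^2$. If $F$ satisfies the PL condition $\|\nabla F\|^2\ge2c_{\rm PL}(F-F_*)$, they also satisfy
\begin{equation}\label{eq:global}
\Ex\,\Phi(\hat x)-\inf\Phi\le\epsilon^2/(2c_{\rm PL}).
\end{equation}

\noindent\textbf{Notation:} Norms are Euclidean norms and the induced operator norms. We write $\|X\|_{L^2}=(\Ex\|X\|^2)^{1/2}$. The averages of the $f^{(k)}$ and $\ell^{(k)}$ are $f$ and $\ell$. The gradient heterogeneity is $\zeta=\sup_{k,x}\|\nabla\ell^{(k)}(x)-\nabla\ell(x)\|$, which is at most $2G$.

\section{Methodology}

Algorithm~\ref{alg} treats the two levels one after the other. Stage 1 finds a good scored model $\hat z$ by minibatch gradient descent ascent \cite{lin}. Any other solver for the plain AUC problem could be used here. Stage 2 solves $g(x)=\hat z$, using only the outputs of ordinary FedAvg rounds.

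\begin{algorithm}[h]
\caption{Target, then invert}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z_0,y_0$, step sizes $\gamma_z,\gamma_y,\eta$, weight $\alpha\ge0$, batch sizes $B_1,B_2$, round counts $T_1,T_2$.
\FOR{$t=0,\dots,T_1-1$ (Stage 1)}
\STATE Device $k$ averages $B_1$ stochastic gradients of $f^{(k)}$ at $(z_t,y_t)$. The server averages the results into $(u_t,v_t)$.
\STATE $z_{t+1}=z_t-\gamma_zu_t$, \quad $y_{t+1}=y_t+\gamma_yv_t$.
\ENDFOR
\STATE Draw $\hat z$ uniformly from $z_0,\dots,z_{T_1-1}$, and set $x_0=\hat z$.
\FOR{$t=0,\dots,T_2-1$ (Stage 2)}
\STATE Device $k$ takes $E$ SGD steps on $\ell^{(k)}$ from $x_t$, with step size $\rho$ and batch size $B_2$. The server averages the models into $\hat g_t$.
\STATE $x_{t+1}=x_t-\eta\big(\hat g_t-\hat z+\alpha(x_t-\hat z)\big)$.
\ENDFOR
\STATE If $E=1$, draw $\hat x$ uniformly from $x_0,\dots,x_{T_2-1}$. Otherwise set $\hat x=x_{T_2}$.
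\end{algorithmic}
\end{algorithm}

For $E=1$, the residual $g(x)-\hat z$ is the gradient of $\frac12\|x-\hat z\|^2-\rho\ell(x)$. This potential may be nonconvex, but it is bounded below, and all of its stationary points are preimages of $\hat z$. For $E\ge2$ there is in general no potential, and Stage 2 relies on monotonicity of $g$. The weight $\alpha$ is needed only at the threshold itself.

\section{Theoretical Analysis}

The threshold is
\begin{equation}\label{eq:threshold}
\rho_E=\frac{2s}{(1+s)L+(1-s)\lambda},\qquad s=\sin\frac{\pi}{2E}.
\end{equation}
It equals $s/L$ for general smooth losses and $2s/((1+s)L)$ for convex losses. In the next theorem, $O(\cdot)$ hides dependence on $E$, $\rho$, the constants in the assumptions, and the initial gap $\Delta_0$ of Lemma~\ref{lem:stage1}. It hides no dependence on $d$ or $K$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:outer}--\ref{as:noise} hold and let $0<\epsilon<1/2$. With the parameters given in Appendix~\ref{app:upper}, Algorithm~\ref{alg} returns an $\epsilon$-solution at the following cost.
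\begin{enumerate}
\item[(a)] If $E=1$, then for every $\rho>0$ it uses $O(\epsilon^{-2})$ rounds and $O(1/(K\epsilon^4)+\epsilon^{-2})$ samples per device.
\item[(b)] If $E\ge2$ and $\rho<\rho_E$, then Stage 1 has the cost in (a), and Stage 2 uses $O(\log\frac1\epsilon)$ rounds and $O(\epsilon^{-2}\log\frac1\epsilon)$ samples per device.
\item[(c)] If $E\ge2$ and $\rho=\rho_E$, it uses $O(\epsilon^{-2}\log\frac1\epsilon)$ rounds and $O(\epsilon^{-6}\log\frac1\epsilon)$ samples per device.
\end{enumerate}
Moreover, for all $E$ and $\rho$, an $(\epsilon+O(\zeta))$-solution can be found at the cost in (a).
\end{theorem}

\begin{remark}
Part (a) keeps the linear speedup of \cite{source}, for all $K\le\epsilon^{-2}$. It uses $O(\epsilon^{-2})$ rounds in place of $O(\epsilon^{-3})$, allows heterogeneous data, and gives the stronger guarantees \eqref{eq:solution} and \eqref{eq:global}.
\end{remark}

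For the lower bound, a \emph{query} at a point returns the exact values and all derivatives of all $K$ local losses at that point. Communication and all other computation are free.

\begin{theorem}\label{th:lower}
Let $E\ge2$ and $\rho>\rho_E$. There are $c>0$ and $d_0$, depending only on $E,\rho,L,\lambda$, with the following property. For all $K\ge2$, $G>0$ and $d\ge d_0$, and every randomized algorithm making at most $e^{cd}$ queries, there are $C^\infty$ losses satisfying Assumption~\ref{as:inner} on which the output satisfies
\[
\|g(\hat x)\|\ge cG\qquad\text{with probability at least }1-e^{-cd}.
\]
In particular, for $f^{(k)}(z,y)=\frac12\|z\|^2-\frac12y^2$, with this probability
\[
\|\nabla F(g(\hat x))\|\ge cG\qquad\text{and}\qquad\Phi(\hat x)-\min\Phi\ge c^2G^2/2 .
\]
\end{theorem}

\begin{remark}
For $E\ge2$ and $K\ge2$, the two theorems show that $\epsilon$-solutions can be found with $\mathrm{poly}(d,1/\epsilon)$ queries if and only if $\rho\le\rho_E$. The same holds for global minimization when $F$ is strongly convex or PL. For convex losses, $\rho_2=2(\sqrt2-1)/L\approx0.83/L$, so two steps of the usual size $1/L$ are already intractable. For large $E$, the critical value of $E\rho$ tends to $\pi/(L+\lambda)$.
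\end{remark}

\begin{remark}
Applying Theorem~\ref{th:lower} with gradient bound $\zeta/2$ gives hard instances of heterogeneity at most $\zeta$. Together with the last claim of Theorem~\ref{th:upper}, this shows that the best accuracy attainable at polynomial cost above the threshold is $\Theta(\zeta)$. Hardness thus needs both heterogeneous data and consecutive steps without averaging.
\end{remark}

Zhang et al.\ regard their formulation as more challenging than the earlier one in which each device's own model is scored \cite{local}. For global optimization with one inner step, the comparison goes the other way.

\begin{proposition}\label{prop:local}
Let $K=2$, $\lambda>0$, $\rho>0$ and $F(z)=\frac12\|z\|^2$. Under Assumption~\ref{as:inner}, minimizing $\frac12\sum_{k}F(S_k(x))$ with probability $1/2$, to within a small enough constant independent of $d$, requires $e^{\Omega(d)}$ queries in the worst case.
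\end{proposition}

\paragraph{Challenges.}
A singular Jacobian does not imply hardness, as the case $E=1$ shows. To prove Theorem~\ref{th:lower} we must build a general vector field out of gradient steps, and there are three obstacles. First, just above $\rho_E$ there is almost no curvature to spare. We spend nearly all of it on rotations that almost cancel a subspace after averaging, so that a small perturbation controls $g$ on that subspace. Second, the losses must be Lipschitz, and truncating them may create easy preimages. We switch the rotations off slowly, through configurations that remain monotone. Third, a device must use the same loss in all $E$ steps. We add coordinates that count the steps and whose drift cancels in the average.

\section{An Example}\label{sec:example}

The following example shows that \eqref{eq:solution} matters for the actual AUC and cross-entropy losses. Let $E=1$, $\rho=9/2$ and $h(w;a)=wa$, with $a=2$ for positive samples and $a=1$ for negative samples. The AUC is $1$ for $w>0$ and $0$ for $w<0$. Maximizing over $y$ gives the strongly convex function
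\[
F(w,w_1,w_2)=p(1-p)\big[(2w-w_1)^2+(w-w_2)^2+(1-w)^2-1\big].
\]
The inner step fixes $w_1,w_2$ and sends $w$ to
\[
g_p(w)=w-\frac92\Big[\frac{1-p}{1+e^{-w}}-\frac{2p}{1+e^{2w}}\Big].
\]
At $w=-\log2$ we have $g_0=-\log2-\frac32$, $g_0'=0$ and $g_0''=-\frac13$. By the implicit function theorem, for all small $p>0$ the map $g_p$ has a strict local maximum at some $\bar w<0$ with $g_p(\bar w)<0$. Hence $(\bar w,2g_p(\bar w),g_p(\bar w))$ is a strict local minimizer of $\Phi$, and its AUC is $0$ both before and after the inner step. In contrast, an $\epsilon$-solution has $g_p(w)\to1$ in probability as $\epsilon\to0$, so its scored model has AUC $1$ with probability tending to one.

\section{Conclusion}

With one inner step, federated compositional AUC maximization reduces to plain AUC maximization and one smooth minimization, at every step size. With $E\ge2$ local steps, an efficient reduction exists exactly when $\rho\le\rho_E$. The lower bound is a worst-case statement over Assumption~\ref{as:inner}, and it does not concern a particular network. We have not optimized the rates at $\rho=\rho_E$. Our results also do not compare the generalization of the models that different algorithms select.

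\appendix
\section{Proof}

When $\rho L<1$, we use the auxiliary quantities
\begin{equation}\label{eq:aq}
a=1-\frac{\rho(L-\lambda)}2\in\Big(\frac12,1\Big],\qquad q=\frac{\rho(L+\lambda)}{2a}\in(0,1).
\end{equation}
They satisfy $a(1-q)=1-\rho L$ and $a(1+q)=1+\rho\lambda$. By \eqref{eq:threshold}, $q-s$ has the same sign as $\rho-\rho_E$. Note also that $\rho_E<1/L$ for $E\ge2$.

\subsection{The Upper Bounds}\label{app:upper}

Let $\kappa=L_f/\mu$ and $y_*(z)=\arg\max_yf(z,y)$. It is standard that $y_*$ is $\kappa$-Lipschitz, that $\nabla F(z)=\nabla_zf(z,y_*(z))$, and that $\nabla F$ is $2\kappa L_f$-Lipschitz \cite{lin}. The first lemma follows the analysis of \cite{lin}.

\begin{lemma}\label{lem:stage1}
Let $\gamma_y=1/L_f$, $\gamma_z=1/(4\kappa^2L_f)$ and $\Delta_0=F(z_0)-F_*+\frac\mu4\|y_0-y_*(z_0)\|^2$. Then
\[
\Ex\|\nabla F(\hat z)\|^2\le\frac{2\Delta_0}{\gamma_zT_1}+\frac{6\kappa\sigma^2}{KB_1}.
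\]
\end{lemma}

\begin{proof}
Write $e_t=\Ex\|y_t-y_*(z_t)\|^2$, $U_t=\Ex\|\nabla_zf(z_t,y_t)\|^2$ and $\bar\sigma^2=\sigma^2/(KB_1)$. The ascent step gives $\Ex\|y_{t+1}-y_*(z_t)\|^2\le(1-1/\kappa)e_t+\bar\sigma^2/L_f^2$. By Young's inequality with parameter $1/(2\kappa)$,
\[
e_{t+1}\le\Big(1-\frac1{2\kappa}\Big)e_t+\frac{2\bar\sigma^2}{L_f^2}+3\kappa^3\gamma_z^2(U_t+\bar\sigma^2).
\]
Smoothness of $F$ gives
\[
\Ex F(z_{t+1})\le\Ex F(z_t)-\frac{\gamma_z}2\Ex\|\nabla F(z_t)\|^2-\frac{\gamma_z}2U_t+\frac{\gamma_zL_f^2}2e_t+\kappa L_f\gamma_z^2(U_t+\bar\sigma^2).
\]
Add $\gamma_z\kappa L_f^2=\mu/4$ times the first inequality to the second. The coefficient of $U_t$ is at most $\gamma_z(-\frac12+\frac14+\frac3{16})<0$, and that of $\bar\sigma^2$ is at most $3\kappa\gamma_z$. So $\Ex F(z_t)+\mu e_t/4$ decreases by at least $\frac{\gamma_z}2\Ex\|\nabla F(z_t)\|^2-3\kappa\gamma_z\bar\sigma^2$ in step $t$. Summing over $t$ proves the claim.
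\end{proof}

In Lemmas~\ref{lem:one} and \ref{lem:many}, we condition on $\hat z$.

\begin{lemma}\label{lem:one}
Let $E=1$, $\alpha=0$ and $\eta=1/(1+\rho L)$. For every $\rho>0$,
\[
\Ex\|g(\hat x)-\hat z\|^2\le\frac{(1+\rho L)\rho^2G^2}{T_2}+\frac{\rho^2\sigma^2}{KB_2}.
\]
\end{lemma}

\begin{proof}
Let $W(x)=\frac12\|x-\hat z\|^2-\rho\ell(x)$. Then $\nabla W=g-\hat z$ is $(1/\eta)$-Lipschitz, and
\[
W(x)-W(\hat z)\ge\tfrac12\|x-\hat z\|^2-\rho G\|x-\hat z\|\ge-\tfrac12\rho^2G^2 .
\]
The vector $\hat g_t-\hat z$ is unbiased for $\nabla W(x_t)$, with variance at most $\rho^2\sigma^2/(KB_2)$. Hence
\[
\Ex W(x_{t+1})\le\Ex W(x_t)-\frac\eta2\Ex\|\nabla W(x_t)\|^2+\frac{\eta\rho^2\sigma^2}{2KB_2}.
\]
Sum over $t$ and use $x_0=\hat z$.
\end{proof}

\begin{lemma}\label{lem:angle}
If $0\le\theta\le\pi/(2E)$ and $\|H_j\|\le\sin\theta$ for all $j$, then for every $w$,
\[
\langle(I+H_E)\cdots(I+H_1)w,w\rangle\ge(1-\sin\theta)^E\cos(E\theta)\|w\|^2 .
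\]
\end{lemma}

\begin{proof}
Each factor sends a vector $v$ into the ball of radius $\|v\|\sin\theta$ around $v$. It therefore turns $v$ by an angle of at most $\theta$, and multiplies its length by at least $1-\sin\theta$. Angles satisfy the triangle inequality, so the total angle is at most $E\theta\le\pi/2$.
\end{proof}

\begin{lemma}\label{lem:many}
Let $E\ge2$ and $\rho\le\rho_E$. Suppose that $m=\alpha+(1-\rho L)^E\cos(E\arcsin q)$ is positive, and let $\eta=m/(\Lambda+\alpha)^2$. Then
\[
\|g(\hat x)-\hat z\|_{L^2}\le\Lambda De^{-\eta mT_2/2}+\frac{2E\Lambda^2\rho\sigma}{m\sqrt{B_2}}+\alpha D .
\]
\end{lemma}

\begin{proof}
Integrating the Hessian along a segment gives $S_k(x)-S_k(x')=a(I+H)(x-x')$ for some $H$ with $\|H\|\le q$. By Lemma~\ref{lem:angle}, the map $A(x)=g(x)-\hat z+\alpha(x-\hat z)$ is $m$-strongly monotone. It is also $(\Lambda+\alpha)$-Lipschitz. So $x\mapsto x-\eta A(x)$ is a contraction with factor $\sqrt{1-\eta m}\le1-\eta m/2$. Its fixed point $x^\circ$ satisfies $(1+\alpha)(x^\circ-\hat z)=x^\circ-g(x^\circ)$. Hence $\|x^\circ-\hat z\|\le D$ and $\|g(x^\circ)-\hat z\|\le\alpha D$.

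Each local step multiplies the previous sampling error by at most $1+\rho L$, and adds an error of $L^2$ norm at most $\rho\sigma/\sqrt{B_2}$. Thus $\|\hat g_t-g(x_t)\|_{L^2}\le E\Lambda\rho\sigma/\sqrt{B_2}$, and
\[
\|x_{t+1}-x^\circ\|_{L^2}\le(1-\eta m/2)\|x_t-x^\circ\|_{L^2}+\eta E\Lambda\rho\sigma/\sqrt{B_2}.
\]
Unroll this recursion and use that $g$ is $\Lambda$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We have
\[
\|\nabla F(g(\hat x))\|_{L^2}\le\|\nabla F(\hat z)\|_{L^2}+2\kappa L_f\|g(\hat x)-\hat z\|_{L^2}.
\]
By Lemma~\ref{lem:stage1}, the first term is at most $\epsilon/2$ with $T_1=O(\epsilon^{-2})$ and $B_1=O(1+1/(K\epsilon^2))$. The following choices make the second term at most $\epsilon/2$.
\begin{itemize}
\item In case (a), use Lemma~\ref{lem:one} with $T_2=O(\epsilon^{-2})$ and $B_2=O(1+1/(K\epsilon^2))$.
\item In case (b), use Lemma~\ref{lem:many} with $\alpha=0$, $T_2=O(\log\frac1\epsilon)$ and $B_2=O(\epsilon^{-2})$.
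\item In case (c), use Lemma~\ref{lem:many} with $m=\alpha=\Theta(\epsilon)$, $T_2=O(\epsilon^{-2}\log\frac1\epsilon)$ and $B_2=O(\epsilon^{-4})$.
\end{itemize}
For the last claim, let $S(x)=x-\rho\nabla\ell(x)$. Since $\|S_k-S\|\le\rho\zeta$ pointwise, we have $\|g-S^E\|\le E\Lambda\rho\zeta$ pointwise. Starting from $x^{0}=\hat z$, run the one-step version of Stage 2 a total of $E$ times. By Lemma~\ref{lem:one}, this gives points $x^{j}$ with $\|S(x^{j})-x^{j-1}\|_{L^2}\le\epsilon'$. Telescoping gives $\|S^E(x^{E})-\hat z\|_{L^2}\le E\Lambda\epsilon'$. Take $\epsilon'=\epsilon/(4\kappa L_fE\Lambda)$ and return $x^{E}$.
\end{proof}

\subsection{The Lower Bounds}

Fix a nonincreasing $C^\infty$ function $b:\R\to[0,1]$ with $b=1$ on $(-\infty,\frac12]$ and $b=0$ on $[1,\infty)$. We use the standard bound $\Pr[\langle v,x\rangle\ge t]\le e^{-nt^2/2}$, for $t>0$, $\|x\|\le1$ and $v$ uniform on the unit sphere of $\R^n$.

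Lemma~\ref{lem:field} builds a vector field whose zeros are hard to find. Lemma~\ref{lem:steps} realizes it by averaging compositions of $E$ different gradient steps. Lemma~\ref{lem:clock} merges the steps of each device into a single loss.

\begin{lemma}\label{lem:field}
There are absolute constants $r,c_0>0$ such that, for all large $n$, there is a random $C^\infty$ map $V:\R^n\to\R^n$ with the following properties. It vanishes outside the ball of radius $10$, and its derivatives of orders $0$ to $3$ are bounded by an absolute constant. Any deterministic algorithm that queries $V$ and all its derivatives at no more than $e^{c_0n}$ points outputs a point with $\|x+V(x)\|\ge r/2$, with probability at least $1-e^{-c_0n}$.
\end{lemma}

\begin{proof}
\emph{The curve.} Fix a unit vector $e_0$, and write $x_\perp=x-\langle x,e_0\rangle e_0$. Let $\beta(t)=\exp(1-4/(4-t^2))$ for $|t|<2$, and $\beta(t)=0$ otherwise. Let $H$ be smooth and nondecreasing, with $H(t)=t$ for $t\le4$ and $H(t)=5$ for $t\ge6$. For an integer $J\ge6$, call unit vectors $v_5,\dots,v_{J+3}\in e_0^\perp$ \emph{good} if $|\langle v_i,v_j\rangle|\le1/32$ for all $i\ne j$. For good vectors, define
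\[
\gamma(t)=H(t)e_0+\sum_{i\ge5}\beta(t-i)v_i,\qquad t\le J+2 .
\]
At most four terms of the sum are nonzero at any $t$. So each derivative of $\gamma$ of positive order is bounded by an absolute constant. We claim that, for an absolute $c_1>0$,
\begin{equation}\label{eq:sep}
\|\gamma(t)-\gamma(t')\|\ge c_1\min\{|t-t'|,1\},\qquad\text{and hence}\qquad\|\gamma'\|\ge c_1 .
\end{equation}
The difference involves at most eight of the $v_i$, and their Gram matrix is at least $\frac{25}{32}I$. So it suffices to treat the curve built from an infinite orthonormal sequence.

That curve is injective and has nonzero speed. Indeed, it equals $te_0$ for $t\le3$. For $t>3$, the largest index with a nonzero coefficient is $i=\lceil t\rceil+1$, and $t-i$ lies in $(-2,-1]$, where $\beta'>0$. The curve is straight for $t\le3$, and distances are invariant under integer shifts for $t,t'\ge7$. Compactness therefore gives \eqref{eq:sep} for $|t-t'|\le10$. Now let $t'>t+10$. If $t'\ge5$, the index nearest to $t'$ contributes at least $\beta(\frac12)>\frac12$ to the distance. Otherwise $H(t')-H(t)\ge9$. This proves \eqref{eq:sep}.

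\emph{The tube.} For a small absolute constant $r\le1/32$, let
\[
\mathcal T=\{\gamma(t)+\nu:\ t<J+2,\ \nu\perp\gamma'(t),\ \|\nu\|<3r\}.
\]
Suppose that $x\in\mathcal T$ has representations with parameters $t$ and $t'$. By \eqref{eq:sep}, $|t-t'|\le6r/c_1$. The function $\langle\gamma(\cdot)-x,\gamma'(\cdot)\rangle$ vanishes at both, and between them its derivative is at least $c_1^2-O(r)\ge c_1^2/2$. Hence $t=t'$. By the implicit function theorem, $\mathcal T$ is open and $t,\nu$ are smooth functions of $x$, with
\[
\nabla t=\frac{\gamma'(t)}{\|\gamma'(t)\|^2-\langle\nu,\gamma''(t)\rangle}.
\]
Differentiating this formula bounds their derivatives of each fixed order by absolute constants.

\emph{The field.} Let $Q_t$ be the reflection in the hyperplane orthogonal to $e_0+\gamma'(t)/\|\gamma'(t)\|$. This vector has norm at least $\sqrt2$, because $H'\ge0$. The reflection sends the unit tangent to $-e_0$, so $Q_t\nu\perp e_0$ and $\|Q_t\nu\|=\|\nu\|$. Let $\omega(t)=b(-1-t)\,b(t-J)$, which equals $1$ on $[-1,J]$ and vanishes outside $(-2,J+1)$. Define
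\[
V_J(x)=\omega(t)\Big[b\Big(\frac{\|\nu\|}{2r}\Big)(Q_t\nu-x_\perp)-7\,b\Big(\frac{\|\nu\|}r\Big)e_0\Big]\quad\text{on }\mathcal T,\qquad V_J=0\quad\text{elsewhere}.
\]
Its support is a compact subset of $\mathcal T$ inside the ball of radius $10$. So $V_J$ is smooth and satisfies the derivative bounds. Put $Z=x+V_J(x)$. We claim that
\begin{equation}\label{eq:end}
\|Z\|\ge r/2\qquad\text{unless }x\in\mathcal T\text{ and }t(x)>J .
\end{equation}
\begin{itemize}
\item If $x\notin\mathcal T$, then $Z=x$. Also $\|x\|\ge r$, since $\mathcal T$ contains the ball of radius $r$ around $0$.
\item If $t\le3$, then $x=te_0+\nu$ and $Q_t\nu=\nu=x_\perp$, so $Z_\perp=\nu$. If moreover $\|\nu\|<r/2$, then $\langle Z,e_0\rangle=t-7\omega(t)\le-1$.
\item If $3<t\le J$, then $\langle x,e_0\rangle\in[2,6]$. For $\|\nu\|\ge r$ we get $\langle Z,e_0\rangle\ge2$. For $r/2\le\|\nu\|<r$ we get $Z_\perp=Q_t\nu$. For $\|\nu\|<r/2$ we get $\langle Z,e_0\rangle\le-1$.
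\end{itemize}

\emph{The queries.} Let $x\in\mathcal T$ have $t(x)\ge5$, and let $i$ be an integer nearest to $t(x)$. Then $\langle x,v_i\rangle\ge\frac12-\frac3{32}-3r>\frac14$. Now let $5\le j<J$, and suppose that a point $x$ satisfies
\begin{equation}\label{eq:blind}
\langle x,v_i\rangle<1/4\qquad\text{for all }i>j .
\end{equation}
Then all points of $\mathcal T$ near $x$ have $t<j+1$. So $V_J=V_{j+1}$ near $x$, and \eqref{eq:end} gives $\|x+V_J(x)\|\ge r/2$.

Count the output as a final query. Let $n_q=\lfloor e^{c_0n}\rfloor+1$ be the number of queries, and put $J=5n_q+1$. Draw the $v_i$ independently and uniformly from the unit sphere of $e_0^\perp$. Consider a simulated run in which query $l$ is answered using $V_{5l+1}$, or using $0$ if the vectors defining that field are not good. This answer uses only the $v_i$ with $i\le5l+4$. So the $l$-th query point $x_l$ is independent of every $v_i$ with $i>5l$.

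By a union bound, the following holds with probability at least $1-2J^2e^{-(n-1)/3200}$: the vectors are good, and every $x_l$ with $\|x_l\|\le10$ satisfies \eqref{eq:blind} with $j=5l$. All the fields vanish near points of norm greater than $10$. On this event, the simulated run therefore coincides with the run on $V_J$, and its output satisfies $\|x+V_J(x)\|\ge r/2$. For $c_0=10^{-4}$ and large $n$, the event has probability at least $1-e^{-c_0n}$. Let $V$ be $V_J$ conditioned on the vectors being good. The conditioning only increases this probability.
\end{proof}

In the next two lemmas, $V$ is any realization of this field, $E\ge2$ and $K\ge2$. Constants do not depend on $n$, $K$ or $V$.

\begin{lemma}\label{lem:steps}
Let $s<q'<1$. There are $c_2,C>0$, depending only on $E$ and $q'$, and smooth functions $\psi_{k,j}$ of $w=(x,u)\in\R^n\times\R^{2n}$, for $k\le K$ and $j\le E$, such that:
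\begin{enumerate}
\item[(i)] $\|\nabla^2\psi_{k,j}\|\le q'$, and $\psi_{k,j}$ vanishes outside the ball of radius $C$;
\item[(ii)] only the functions $\psi_{k,1}$ depend on $V$, and only through $V(x)$;
\item[(iii)] the map $\Psi=\avg(I+\nabla\psi_{k,E})\circ\dots\circ(I+\nabla\psi_{k,1})$ satisfies $\|\Psi(w)\|\ge c_2\|x+V(x)\|$ for all $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Rotations.} Let $\mathsf R_\theta$ be the counterclockwise rotation of the plane by $\theta$, and let $\mathsf U(t)=\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. For $0<\theta<\theta_*:=\pi/(2E)$, put
\[
A=\cos\theta\;\mathsf R_\theta\,\mathsf U(2\tan\theta)=I+\sin\theta\begin{pmatrix}-\sin\theta&\cos\theta\\ \cos\theta&\sin\theta\end{pmatrix},\qquad A_j=\mathsf R_{(j-1)\theta}\,A\,\mathsf R_{-(j-1)\theta}.
\]
Each $A_j-I$ is symmetric and has norm $\sin\theta$. The products telescope:
\begin{align*}
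N&:=A_E\cdots A_1=\cos^E\!\theta\;\mathsf R_{E\theta}\,\mathsf U(2E\tan\theta),\\
\tilde N&:=A_E\cdots A_2=\cos^{E-1}\!\theta\;\mathsf R_{E\theta}\,\mathsf U(2(E-1)\tan\theta)\,\mathsf R_{-\theta}.
\end{align*}
Thus $N_{11}=\cos^E\!\theta\cos(E\theta)>0$. As $\theta\uparrow\theta_*$,
\[
N_{11}\to0,\qquad N_{22}\to2E\tan\theta_*\cos^E\!\theta_*>0,\qquad\tilde N_{12}\to-\cos^E\!\theta_*\ne0 .
\]
The last limit is nonzero because $E\ge2$. Hence $\delta:=N_{11}/\tilde N_{12}\to0$.

Define isometries $\iota_k:\R^n\to\R^{2n}$ by $\iota_kv=(v\cos\frac{2\pi k}K,\,v\sin\frac{2\pi k}K)$. They satisfy $\sum_k\iota_k=0$. For a $2\times2$ matrix $Y$, let $Y^{[k]}$ act as $Y$ on the pair $(x,\iota_k^\top u)$ and fix the component of $u$ orthogonal to the range of $\iota_k$. This operation respects products. The matrix $H_{k,j}=A_j^{[k]}-I$ is symmetric and has norm $\sin\theta$. The off-diagonal blocks cancel in the average, so
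\begin{equation}\label{eq:cancel}
\avg N^{[k]}w=(N_{11}x,\,Mu),\qquad\avg\tilde N^{[k]}(0,\iota_kv)=(\tilde N_{12}v,\,0).
\end{equation}
Here $M=I+(N_{22}-1)\avg\iota_k\iota_k^\top\succeq m_0I$, with $m_0=\min\{1,N_{22}\}$.

\emph{Potentials.} Let $\varphi_k(w)=b(\|u\|)\langle u,\iota_kV(x)\rangle$. It vanishes for $\|w\|\ge11$, and its first two derivatives are bounded by an absolute constant $C_0$. Since $\nabla\varphi_k(x,0)=(0,\iota_kV(x))$,
\begin{equation}\label{eq:phi}
\|\nabla\varphi_k(w)-(0,\iota_kV(x))\|\le C_0\|u\| .
\end{equation}
Fix $\theta$ so close to $\theta_*$ that $C_0|\delta|\le(q'-s)/2$ and $2^EC_0|\delta|\le m_0/2$. For a small $\xi>0$, set
\[
\chi(w)=b\Big(\xi\log\frac{\|w\|}{12\cdot2^E}\Big),\qquad\psi_{k,j}(w)=\tfrac12\chi(w)\langle w,H_{k,j}w\rangle+\mathbb I_{[j=1]}\,\delta\varphi_k(w),
\]
with $\chi(0)=1$. We have $\|w\|\|\nabla\chi\|+\|w\|^2\|\nabla^2\chi\|=O(\xi)$. So the first term of $\psi_{k,j}$ has gradient $\chi H_{k,j}w+O(\xi\|w\|)$ and Hessian $\chi H_{k,j}+O(\xi)$. This gives (i) for small $\xi$, and (ii) is clear. We prove (iii) in two regions.

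\emph{The region $\|w\|\le11$.} After the first step the norm is at most $24$, and each later step at most doubles it. So all steps take place where $\chi=1$, and
\[
\Psi(w)=\avg\big(N^{[k]}w+\delta\tilde N^{[k]}\nabla\varphi_k(w)\big).
\]
By \eqref{eq:cancel}, \eqref{eq:phi} and $\|\tilde N^{[k]}\|\le2^E$,
\[
\big\|\Psi(w)-\big(N_{11}(x+V(x)),\,Mu\big)\big\|\le2^EC_0|\delta|\|u\|\le\tfrac12\|Mu\| .
\]
Therefore $\|\Psi(w)\|\ge\frac12N_{11}\|x+V(x)\|$.

\emph{The region $\|w\|>11$.} The function $\varphi_k$ appears only in the first step and vanishes near $w$, so it plays no role. Each step multiplies the norm by a factor in $[1-q',2]$. So $\chi$ stays within $O(\xi)$ of $\chi(w)$ during the $E$ steps, and
\[
\Psi(w)=\avg(I+\chi(w)H_{k,E})\cdots(I+\chi(w)H_{k,1})w+O(\xi\|w\|),
\]
where the constant depends only on $E$ and $q'$. By Lemma~\ref{lem:angle}, the main term has norm at least $m_1\|w\|$, where $m_1=(1-\sin\theta)^E\cos(E\theta)>0$. Since $\theta$ is already fixed, we can take $\xi$ so small that $\|\Psi(w)\|\ge m_1\|w\|/2$. Finally, $\|x+V(x)\|=O(\|w\|)$ in this region, because $V$ is bounded.
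\end{proof}

\begin{lemma}\label{lem:clock}
Let $\rho_E<\rho<1/L$ and $d\ge3n+2$. Write $X=(w,\tau)\in\R^{3n}\times\R^{d-3n}$, with $w=(x,u)$. There are $c_3,G_0>0$, depending only on $E,\rho,L,\lambda$, and smooth losses satisfying Assumption~\ref{as:inner} with $G=G_0$, such that
\[
\|g(X)\|\ge\min\{1,\,c_3\|x+V(x)\|\}\qquad\text{for all }X .
\]
The values $\ell^{(k)}(X)$ depend on $V$ only through $V(x)$.
\end{lemma}

\begin{proof}
Take $a,q$ from \eqref{eq:aq}, so that $s<q<1$. Apply Lemma~\ref{lem:steps} with $q'=(s+q)/2$. By (i), the $\psi_{k,j}$ and their gradients are bounded by a constant.

\emph{Counting steps.} Let $o_k=(\cos\frac{2\pi k}K,\sin\frac{2\pi k}K,0,\dots,0)\in\R^{d-3n}$, so that $\sum_ko_k=0$. Let $t_0=0$ and $t_j=at_{j-1}+1$. The numbers $t_0,\dots,t_E$ are at least $4r_0$ apart, where $r_0=a^E/4$. For a large constant $R$, define
\[
P_k(w,\tau)=R\langle o_k,\tau\rangle+\sum_{j=1}^Eb\Big(\frac{\|\tau/R-t_{j-1}o_k\|}{2r_0}\Big)\,a^{2j-1}\psi_{k,j}(a^{1-j}w).
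\]
At most one cutoff in the sum is nonzero at any point. The $ww$ block of $\nabla^2P_k$ has norm at most $aq'$, and the other blocks are $O(1/R)$. So $\|\nabla^2P_k\|\le aq$ for large $R$.

Let $\tilde S_k(X)=aX+\nabla P_k(X)$ and $\tilde g=\avg\tilde S_k^E$. One step sends $\tau$ to $a\tau+Ro_k+O(1/R)$. So the $\tau$ component of $\tilde g(X)$ is $a^E\tau+O(1/R)$. For large $R$, this gives $\|\tilde g(X)\|\ge1$ whenever $\|\tau\|\ge r_0R$.

Now let $\|\tau\|<r_0R$. Put $w_0=w$ and $w_j=w_{j-1}+\nabla\psi_{k,j}(w_{j-1})$. We claim that
\[
\tilde S_k^j(X)=(a^jw_j,\ a^j\tau+Rt_jo_k),\qquad0\le j\le E .
\]
Near the point on the right, for $j<E$, cutoff number $j+1$ equals $1$ and the others vanish. So $\nabla P_k=(a^{j+1}\nabla\psi_{k,j+1}(w_j),\,Ro_k)$ at that point, and the claim follows by induction. Averaging gives $\tilde g(X)=a^E(\Psi(w),\tau)$. Thus $\tilde g$ satisfies the required inequality everywhere, with $c_3=a^Ec_2$.

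\emph{Bounding the gradients.} With $R$ fixed, $\|\nabla P_k\|$ is at most a constant $C_1$. Put $R_1=a^{-E}(EC_1+1)$. Choose a constant $R_2>R_1+EC_1$ such that the open ball of radius $R_2$ contains the support of every $\nabla^2P_k$. Let $\Omega(X)=\phi(\|X\|)$, where $\phi(0)=\phi'(0)=0$ and $\phi''(t)=b(t/(2R_2))$. Then $\Omega=\frac12\|X\|^2$ on that ball, $0\preceq\nabla^2\Omega\preceq I$, and $\|\nabla\Omega\|\le2R_2$. Define
\[
\ell^{(k)}=\big((1-a)\Omega-P_k\big)/\rho .
\]
Its gradient is bounded by $G_0=(2R_2+C_1)/\rho$. Inside the ball, the spectrum of $\rho\nabla^2\ell^{(k)}$ lies in $[1-a-aq,\,1-a+aq]=[-\rho\lambda,\rho L]$. Outside it, the spectrum lies in $[0,1-a]$. So Assumption~\ref{as:inner} holds.

We have $S_k=S_0+\nabla P_k$, where $S_0(X)=X-(1-a)\nabla\Omega(X)$. The map $S_0$ is $1$-Lipschitz and satisfies $a\|X\|\le\|S_0(X)\|\le\|X\|$. If $\|X\|\le R_1$, every trajectory stays in the ball of radius $R_2$, so $g(X)=\tilde g(X)$. If $\|X\|>R_1$, then $\|g(X)\|\ge\|S_0^E(X)\|-EC_1\ge1$.
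\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose $t\in(0,1]$ with $\rho_E<t\rho<1/L$. Replacing $(L,\lambda)$ by $(tL,t\lambda)$ shrinks the class of losses and changes the threshold to $\rho_E/t<\rho$. So we may assume that $\rho_E<\rho<1/L$.

Let $n=\lfloor(d-2)/3\rfloor$. Draw $V$ from Lemma~\ref{lem:field}, and take the losses of Lemma~\ref{lem:clock}. With $\varrho=G/G_0$, replace $\ell^{(k)}(X)$ by $\varrho^2\ell^{(k)}(X/\varrho)$. This keeps the Hessian bounds, makes the gradient bound $G$, and replaces $g(X)$ by $\varrho\,g(X/\varrho)$.

One query to all the losses can be answered with one query to $V$. Fix the random seed of an algorithm that makes at most $e^{c_0n}$ queries. By Lemmas~\ref{lem:field} and \ref{lem:clock}, with probability at least $1-e^{-c_0n}$ over $V$, its output satisfies
\[
\|g(\hat x)\|\ge\frac G{G_0}\min\Big\{1,\frac{c_3r}2\Big\}.
\]
Averaging over seeds shows that the same probability bound holds over the seed for some fixed $V$. Taking $c$ small enough proves the first claim. The second follows because $F(z)=\frac12\|z\|^2$ and $g$ is onto, so that $\min\Phi=0$.
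\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Fix a unit vector $e_0$, and let $v$ be a uniformly random unit vector. For small constants $c,r>0$, take $\ell^{(2)}=-\ell^{(1)}$ and
\[
\ell^{(1)}(x)=\tfrac G2\langle e_0,x\rangle-cr\langle e_0,x-rv\rangle\,b(2\|x-rv\|/r).
\]
The second term has Hessian $O(c)$ and gradient $O(cr)$, so Assumption~\ref{as:inner} holds. The objective equals $\frac12\|x\|^2+\frac{\rho^2}2\|\nabla\ell^{(1)}(x)\|^2$. Outside the ball $\|x-rv\|\le r/2$, it is at least $\rho^2G^2/8$, and the losses do not depend on $v$. At $x=rv$ it equals $\rho^2G^2/8-\rho^2Gcr/2+O(r^2)$, which is smaller by a positive constant for small $r$. A point $x$ lies in the ball only if $\langle x/\|x\|,v\rangle\ge\sqrt3/2$. For a fixed $x$, this has probability at most $e^{-3d/8}$. A union bound over the queries and the output of the run on the linear losses $\pm\frac G2\langle e_0,x\rangle$ completes the proof.
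\end{proof}

\end{document}
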